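# A SHORT PROOF OF CONTENT FACTORS ISOLATION: ONE DENSITY RATIO AND TWO BOXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor transfers to new domains more reliably when it uses the content of an observation and ignores its style. Theorem 1 of *Domain Generalization via Content Factors Isolation* (CFI) gives conditions under which the data determine the content up to an invertible map, and the sufficient statistics of the style up to an invertible affine map. We prove both conclusions in four short steps, using no identifiability result or auxiliary lemma from earlier work. The proof needs weaker hypotheses than the original. One relaxation matters: the domain variability assumption cannot hold as printed, so we work with a version that can. We also give a substitute for it that allows finitely many labels and domains.

## 1 INTRODUCTION

Domain generalization asks for predictors that survive a change of distribution. A common approach splits the latent space into a content part, whose distribution is stable, and a style part, whose distribution varies. This is useful only if the split can be recovered from data, which is impossible for nonlinear models without further assumptions (Hyvärinen & Pajunen, 1999).

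CFI gives such assumptions, and its proof draws on two earlier theories. For style, it follows Khemakhem et al. (2020): it differentiates the sufficient statistics, uses a lemma to select evaluation points, stacks the resulting Jacobians, and treats scalar statistics separately. For content, it refers to the proof of Kong et al. (2022) and also appeals to component-wise recovery of the style.

We show that these devices are unnecessary.

**Contributions.**

- *A direct proof for style:* One density ratio gives the affine relation. Its matrix is invertible because a left null vector would make a combination of the statistics constant (§ A.2).
- *A direct proof for content:* Two open boxes show that the recovered content ignores the style. The inverse change of coordinates then supplies a global inverse (§ A.3). This half is independent of the first.
- *An account of domain variability:* We explain when this assumption fails, give an example satisfying our version, and provide a finite substitute (§ B). The proof of the theorem does not use this material.

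## 2 PROBLEM FORMULATION

**Formal setup.** An observation $x\in\mathbb R^d$ has a label $y\in\mathcal Y$ and comes from a domain $e\in\mathcal E$. Both index sets are finite or countable. A pair $(y,e)$ is *observed* if $P(y\mid e)>0$, and every label is observed in some domain.

**Infinite data.** Two models *match* if they give the same law of $(x,y)$ in every domain. Unprimed symbols refer to the true model and primed symbols to a matching one.

## 3 THE DATA GENERATION MODEL

### 3.1 MODEL DEFINITION

The latent variable is $z=(c,s)\in\mathcal Z=\mathcal Z_c\times\mathcal Z_s$, with content $c$ and style $s$. The sets $\mathcal Z_c\subseteq\mathbb R^{n_c}$ and $\mathcal Z_s\subseteq\mathbb R^{n_s}$ may be the whole Euclidean spaces or any nonempty connected open subsets.

CFI generates $c$ and $s$ from independent high-level variables, through maps indexed by $y$ and by $(y,e)$ respectively. The high-level variables play no further role.

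### 3.2 PROBABILISTIC FORMULATION

The resulting model is

$$p(c,s\mid y,e)=p(c\mid y)\,q(s\mid y,e),\qquad x=g(z)+\epsilon,\qquad c\perp\!\!\!\perp e, \tag{1}$$

where $\epsilon$ is independent noise. CFI records the last property in its Remark 1(b). It follows from the first when the class proportions are the same in all domains. Section B.2 discusses dropping it.

Competing models share $\mathcal Z$, the noise law, and the image $\mathcal M=g(\mathcal Z)$. CFI uses these conventions when it cancels the noise and evaluates both inverse mixing functions at the same point.

## 4 MODEL IDENTIFIABILITY

### 4.1 ASSUMPTIONS ON THE PRIOR

The content prior has no prescribed form. The style prior is an exponential family,

$$q(s\mid y,e)=\frac{Q(s)}{\Gamma(y,e)}\exp\langle \lambda(y,e),T(s)\rangle,\qquad T(s)=\big(T_1(s_1),\dots,T_{n_s}(s_{n_s})\big). \tag{2}$$

Each $T_i$ takes values in $\mathbb R^k$, with the same $k$ in both models.

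### 4.2 IDENTIFIABILITY DEFINITION

Write $h=(h_c,h_s)=g'^{-1}\circ g$ for the map from true to recovered latent variables.

**Definition 1 [Block identifiability].** The content is block identified if $h_c(c,s)=\gamma(c)$ on $\mathcal Z$ for an invertible map $\gamma:\mathcal Z_c\to\mathcal Z_c$.

**Definition 2 [Linear identifiability].** The style is linearly identified if there are an invertible $kn_s\times kn_s$ matrix $A$ and a vector $b$ such that

$$T(s)=A\,T'(h_s(c,s))+b\qquad\text{for all }(c,s)\in\mathcal Z. \tag{3}$$

These are the definitions of CFI, written at the point $x=g(c,s)$.

### 4.3 IDENTIFIABILITY RESULTS

**Theorem 1.** *Consider two matching models of the form (1)–(2), both satisfying:*

i. **[Positive density]** *The characteristic function of $\epsilon$ is nonzero almost everywhere. The latent densities are continuous and positive on $\mathcal Z$.*

ii. **[Diffeomorphism]** *The mixing function is a $C^1$ diffeomorphism from $\mathcal Z$ onto the submanifold $\mathcal M\subseteq\mathbb R^d$.*

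*Suppose that the true model also satisfies:*

iii. **[Linear independence]** *For each $i$ and each nonzero $v\in\mathbb R^k$, the function $\langle v,T_i\rangle$ is constant on no interval of positive length.*

iv. **[Sufficient variability]** *There is an invertible $kn_s\times kn_s$ matrix $L$ whose columns have the form $\lambda(y,e)-\lambda(y,\bar e)$, with both pairs observed. The triple $(y,e,\bar e)$ may vary between columns.*

v. **[Domain variability]** *If a Borel set $\mathbb A\subseteq\mathcal Z$ has the same probability in every domain, then it equals a cylinder $B\times\mathcal Z_s$ up to a Lebesgue null set.*

*Then the content is block identified and the style is linearly identified. Moreover, $\gamma$ is a $C^1$ diffeomorphism.*

The complete proof is in Appendix A.

Justification. Each hypothesis follows from its counterpart in CFI, so this statement contains CFI's Theorem 1.

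- Conditions (i) and (ii) ask for less smoothness, and (iv) is the same rank condition.
- Condition (iii) follows from the strongly exponential property, which CFI assumes in its Appendix C.1. We drop its differentiability and non-monotonicity requirements on $T$.
- CFI's condition (v) says that a set with the same positive probability in every domain is *exactly* a cylinder. We allow a null discrepancy. Sets of probability zero are covered by $B=\varnothing$.

The last change is significant. The printed condition is violated by $\mathcal Z$ minus one point, so the printed theorem is, read literally, vacuous. Our proof does not exploit this, and the hypotheses above can be satisfied (Proposition 1).

## 5 RELATED WORKS

**Nonlinear ICA.** Comparing log-densities across conditions goes back to Hyvärinen & Morioka (2016). We take the Fourier cancellation of noise from Khemakhem et al. (2020), and the comparison within a fixed label from CFI. Xi & Bloem-Reddy (2023) treat $h$ as a transport between priors and observe that the affine relation comes from the exponential form alone. Closest to our Step 2, Lachapelle et al. (2022) obtain invertibility from minimality of the statistics, by constructing a matrix of differences at selected points. We apply minimality directly to a left null vector, so no points need to be selected.

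**Content isolation.** Block identifiability is studied by von Kügelgen et al. (2021). The domain variability assumption, and the idea of applying it to preimages under $h_c$, are due to Kong et al. (2022). Their argument passes through equivalent statements about preimages of balls and then decomposes a preimage. Shrestha & Fu (2025) and Timilsina et al. (2026) use the same assumption in other models, and Yang et al. (2026, Lemma J.2) also argue by contradiction with a preimage. Our Step 3 reduces this idea to two boxes, in a form that tolerates null sets. Block triangular Jacobians are a standard tool here (Kong et al., 2022; Acartürk et al., 2026). Step 4 applies them to $h^{-1}$, which gives global invertibility at once.

**Variation across labels.** Li et al. (2023) identify latent subspaces from joint variation in labels and domains, assuming conditionally independent coordinates. Proposition 2 is in the same spirit and allows dependent content coordinates.

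## 6 DISCUSSION

**Limitations:** The underlying ideas are those credited in § 5. Our contribution is to reduce them to a short, complete argument. Even our version of (v) requires infinitely many labels and domains, so Proposition 2 is the statement to use for a finite collection. All results concern population distributions.

**Conclusion:** Once the noise is removed, style identification needs only a density ratio with (iii) and (iv). Content identification needs only two boxes with (v), followed by the inverse of a block triangular matrix.

# Appendix

## A PROOF OF THE IDENTIFIABILITY

### A.1 PRELIMINARIES

**[Step 1.]** Condition on an observed pair $(y,e)$. The characteristic function of $x$ is that of $g(z)$ times that of $\epsilon$, and likewise in the primed model. By (i), the characteristic functions of $g(z)$ and $g'(z')$ agree almost everywhere, hence everywhere by continuity. So $g(z)$ and $g'(z')$ have the same law, and therefore **$h(z)$ has the law of $z'$**.

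By (ii), $h$ is a $C^1$ diffeomorphism of $\mathcal Z$. Changing variables gives

$$p(c\mid y)\,q(s\mid y,e)=p'(h_c(z)\mid y)\,q'(h_s(z)\mid y,e)\,|\det Dh(z)|. \tag{4}$$

Both sides are continuous, so this holds at every $z=(c,s)$.

### A.2 PROOF OF THE LINEAR IDENTIFIABILITY OF THE STYLE PART

**[Step 2.]** Divide (4) at $(y,e)$ by (4) at $(y,\bar e)$. The content densities, base measures and Jacobian cancel. Taking logarithms leaves

$$\langle\lambda(y,e)-\lambda(y,\bar e),\,T(s)\rangle=\langle\lambda'(y,e)-\lambda'(y,\bar e),\,T'(h_s(z))\rangle+\text{const}.$$

Take one such equation for each column of $L$. By (iv) we can solve for $T(s)$, which gives (3) with a square matrix $A$.

If $v^\top A=0$, where $v=(v_1,\dots,v_{n_s})$ and $v_i\in\mathbb R^k$, then (3) gives $\sum_i\langle v_i,T_i(s_i)\rangle=\langle v,b\rangle$ for all $s$. Varying one coordinate at a time, (iii) forces every $v_i=0$. Hence $A$ is invertible. $\square$

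### A.3 PROOF OF THE BLOCK IDENTIFIABILITY OF THE CONTENT PART

**[Step 3.]** Suppose $h_c(c,s_1)\ne h_c(c,s_2)$. Choose disjoint open neighborhoods $U_1,U_2$ of these two values. By continuity, there are open sets $V\ni c$ and $W_j\ni s_j$ with $h_c(V\times W_j)\subseteq U_j$. Thus $\mathbb A=h_c^{-1}(U_1)$ contains the box $V\times W_1$ and misses the box $V\times W_2$.

By Step 1, averaged over labels, $P(z\in\mathbb A\mid e)=P'(c'\in U_1\mid e)$. By (1) this does not depend on $e$. So (v) gives $\mathbb A=B\times\mathcal Z_s$ up to a null set. The first box puts almost every point of $V$ inside $B$, and the second puts almost every point of $V$ outside $B$. This is a contradiction. Hence $h_c(c,s)=\gamma(c)$ for some map $\gamma$.

**[Step 4.]** The upper right $n_c\times n_s$ block of $Dh$ therefore vanishes everywhere. The inverse of a block lower triangular matrix is block lower triangular, so the content part of $h^{-1}(c',s')$ has zero derivative in $s'$. Since $\mathcal Z_s$ is open and connected, that part is a function $\delta(c')$ alone.

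The content parts of $h^{-1}\circ h=\mathrm{id}=h\circ h^{-1}$ now read $\delta\circ\gamma=\mathrm{id}=\gamma\circ\delta$. Both maps are $C^1$, so $\gamma$ is a diffeomorphism. This proves Theorem 1. $\blacksquare$

## B DISCUSSIONS ON ASSUMPTIONS

### B.1 WHEN DOMAIN VARIABILITY CAN HOLD

**Proposition 1.** *Under (i), condition (v) fails if $\mathcal E$ or $\mathcal Y$ is finite. There is a model with countably many labels and domains that satisfies (i)–(v).*

*Proof.* Lyapunov's theorem (1940) states that the range of an atomless $\mathbb R^m$-valued measure is convex. In particular, finitely many atomless probability measures have a common set of measure $1/2$.

If $\mathcal E$ is finite, choose $S$ with $P(s\in S\mid e)=1/2$ for all $e$, and put $\mathbb A=\mathcal Z_c\times S$. If $\mathcal Y$ is finite, choose $B$ with $P(c\in B\mid y)=1/2$ for all $y$, take any Borel $S\subseteq\mathcal Z_s$ that is neither null nor conull, and put $\mathbb A=(B\times S)\cup(B^{\mathsf c}\times S^{\mathsf c})$.

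In both cases $\mathbb A$ has probability $1/2$ in every domain. None of its sections at fixed $c$ is null or conull, so by Fubini's theorem it violates (v).

For the example, take $\mathcal Z=\mathbb R^2$, $g=\mathrm{id}$ and Gaussian noise. Let $\mathcal Y=\mathbb Q$, with probabilities $\pi(y)>0$ common to all domains, and let $c\mid y\sim\mathcal N(y,1)$. Index the domains by $(a,m,\tau)\in\mathbb Q^2\times\{1,2\}$. In this domain the style is $\mathcal N(m,\tau)$ when $y=a$, and $\mathcal N(0,1)$ otherwise.

With $T(s)=(s,s^2)$, conditions (i)–(iii) hold. At $y=0$, comparing the domains $(0,1,1)$ and $(0,0,2)$ with $(0,0,1)$ gives the columns $(1,0)$ and $(0,1/4)$. So (iv) holds.

Now let $\mathbb A$ have the same probability in all domains, and let $F(a,m)$ be its probability under $\mathcal N((a,m),I_2)$. Comparing the domains $(a,m,1)$ and $(a,0,1)$ gives
$$\pi(a)\,[F(a,m)-F(a,0)]=0.$$
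By continuity, $F(a,m)=F(a,0)$ for all real $a,m$.

Put $f(c)=\int 1_{\mathbb A}(c,t)\varphi(t)\,dt$, where $\varphi$ is the standard normal density. The bounded function $u(c,s)=1_{\mathbb A}(c,s)-f(c)$ then has mean zero under every $\mathcal N((a,m),I_2)$. So the two-sided Laplace transform of $u(z)e^{-|z|^2/2}$ vanishes identically, and $u=0$ almost everywhere. Thus $\mathbb A=\{f=1\}\times\mathbb R$ up to a null set, which is (v). $\square$

### B.2 A SUBSTITUTE FOR FINITELY MANY LABELS AND DOMAINS

Condition (v) cannot simply be deleted. Let $n_c=2$ and $c\mid y\sim\mathcal N(0,\sigma_y^2I_2)$. Rotating $c$ through the angle given by the first style coordinate preserves every conditional latent law, yet mixes style into content. This is the familiar rotation ambiguity of Hyvärinen & Pajunen (1999). It disappears when the labels distinguish content values.

**Proposition 2.** *Theorem 1 remains true if (v) is replaced by:*

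v′. **[Label separation]** *For $c\ne\tilde c$, the vectors $(p(c\mid y))_{y\in\mathcal Y}$ and $(p(\tilde c\mid y))_{y\in\mathcal Y}$ are not proportional.*

*Proof.* Steps 1 and 2 are unchanged. Fix $s'$ and let $c'$ range over the connected set $\mathcal Z_c$. The $i$th style coordinate of $h^{-1}(c',s')$ ranges over an interval, on which $T_i$ is constant by (3). By (iii) this interval is a point. So the style part of $h^{-1}$ depends only on $s'$.

Step 4, applied to $h^{-1}$ with the blocks exchanged, gives $h_s(c,s)=\eta(s)$ for a diffeomorphism $\eta$. By Step 1, $\eta(s)$ has the law of $s'$, so
$$q(s\mid y,e)=q'(\eta(s)\mid y,e)\,|\det D\eta(s)|.$$
Dividing (4) by this identity yields
$$p(c\mid y)=p'(h_c(z)\mid y)\,J(z),$$
where $J>0$ does not depend on $y$.

By (v′), two points with the same value of $h_c$ therefore have the same content. So the content part of $h^{-1}$ depends only on $c'$, and Step 4 applied to $h^{-1}$ finishes the proof. $\square$

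Justification. Condition (v′) holds for $c\mid y\sim\mathcal N(\mu_y,I)$ with $n_c+1$ affinely independent means. Indeed, proportionality makes $\langle\mu_y,c-\tilde c\rangle$ independent of $y$, which forces $c=\tilde c$.

**Label shift.** Proposition 2 never uses $c\perp\!\!\!\perp e$, so it allows class proportions to vary across domains. Theorem 1 also holds without that independence if (v) is imposed on the sets whose probability given each label is the same across domains. The set in Step 3 is of this kind, because $P(z\in\mathbb A\mid y,e)=P'(c'\in U_1\mid y)$.
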